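# Communication Steps for Path Queries beyond Matchings: Linear and Polynomial Lower Bounds in Restricted MPC Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds $p$ servers need to find a path among $N$ edges when each server receives $O(N/p^{1-\varepsilon})$ words per round. For tuple-based algorithms, Beame, Koutris and Suciu proved lower bounds of $\Omega(\log k)$ for chains of length $k$ and $\Omega(\log p)$ for transitive closure. Their hard inputs consist of matchings. We show that on other inputs both bounds become exponentially larger, even for an output of one tuple.

In their tuple-based model, finding a witness for a chain of fixed length $k$ takes exactly $\lceil (k+k_\varepsilon)/(2k_\varepsilon)\rceil$ rounds on large databases of low degree, where $k_\varepsilon=2\lfloor 1/(1-\varepsilon)\rfloor$. For growing $k$ and exponentially large inputs, it takes $\Omega(p^{(1-\varepsilon)/2})$ rounds. Summing over paths in the semiring model takes $\Theta(p^{(1-\varepsilon)/2})$ rounds already on inputs of polynomial size, with no restriction on routing.

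For directed reachability on inputs of polynomial size, we find a threshold at $\varepsilon=1/2$. It holds in a model where pairs of the transitive closure are computed for free but are placed independently of the source and target. Below the threshold the number of rounds is $p^{\Theta((1-2\varepsilon)^2)}$, and above it the number is polylogarithmic.

## 1 Introduction

A shared-nothing database system can follow a long chain of joins in two ways. It can push a filter along the chain, as in the algorithm of Yannakakis [19]. This keeps intermediate results small but needs many synchronizations. It can also join the relations in a balanced tree. This needs few synchronizations, but the intermediate results may be far larger than both the input and the output. Recursive queries present the same choice, between semi-naive evaluation and repeated squaring. This paper asks when the choice is forced.

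**Known round lower bounds.** Beame, Koutris and Suciu [2, 3] introduced the MPC($\varepsilon$) model, in which the *space exponent* $\varepsilon$ allows the data to be replicated $O(p^\varepsilon)$ times per round. They showed that tuple-based algorithms need $\lceil\log_{k_\varepsilon}k\rceil$ rounds for the chain query of length $k$, and $\Omega(\log p)$ rounds for connected components and hence for transitive closure. They also considered the query
$$W_k=R(x_0),\,S_1(x_0,x_1),\ldots,S_k(x_{k-1},x_k),\,T(x_k)$$
for $k=3$, and showed that one round cannot produce a witness if $\varepsilon<1/2$.

To our knowledge, later round lower bounds for path problems with small output are also at most logarithmic. This includes the unconditional bounds of Roughgarden, Vassilvitskii and Wang [16] and the conditional bounds of Nanongkai and Scquizzato [15]. The first of these papers also explains why restricted models are used. A superconstant bound for unrestricted algorithms, with polynomial load and any polynomial number of machines, would separate $\mathsf{NC}^1$ from $\mathsf P$. On the algorithmic side, Afrati et al. [1] reduce the number of rounds for acyclic joins from linear to logarithmic, at a polynomial cost in communication.

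**Beyond matching databases.** A join of matchings is again a matching, so on the inputs of [2] the balanced plan has no drawback. We use inputs that have no skew either, but on which paths branch. There are then too many long paths to precompute, and the question becomes how far one server can follow the relevant path using what it has stored.

**Our models and results.** Section 2 defines the models. Our first result is for the tuple-based model of [2], in which a worker sends and reports only tuples that it holds. Call a database for $W_k$ *light* if $R$ and $T$ are singletons and no value occurs more than $(N/p^2)^{1/k}$ times in any column.

**Theorem 1.1.** *Fix $k\ge1$ and $\varepsilon\in[0,1)$. Let $p$ be large and $N\ge p^{60k^2}$. On light databases, the number of rounds needed by a randomized tuple-based MPC($\varepsilon$) algorithm to find a witness for $W_k$ is exactly*
$$\left\lceil \frac{k+k_\varepsilon}{2k_\varepsilon}\right\rceil .$$
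*The lower bound holds even when the query has exactly one answer.*

On matchings, each round multiplies the length that can be handled by $k_\varepsilon$. Here it only adds $2k_\varepsilon$.

For long paths we consider two further models. In the *fact-based* model, a path may be represented by its two endpoints, and all computation that does not involve the source or target is free. In the *semiring* model, the task is to sum over all paths, and routing is unrestricted.

**Theorem 1.2.** *Fix $\varepsilon\in[0,1)$. Then $\Omega(p^{(1-\varepsilon)/2})$ rounds are needed*

*(a) by tuple-based algorithms that find a witness for $W_p$, and by fact-based algorithms for directed reachability, when $N\ge p^{60p^2}$;*

*(b) by semiring algorithms that sum over the paths of a layered graph, when $N=p^{13}$.*

*In the fact-based and semiring models, $O(p^{(1-\varepsilon)/2})$ rounds suffice for all $N\ge p^3$.*

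Part (a) uses exponentially large inputs. In the fact-based model, whether a polynomial bound survives on smaller inputs depends on $\varepsilon$.

**Theorem 1.3.** *Fix $\varepsilon\in[0,1)$ and $C\ge3$. Let $N=p^C$ and $\delta=1-2\varepsilon$. The number of rounds needed for directed reachability in the fact-based model is*

- *between $\Omega(p^{\delta^2/40})$ and $O(p^{21\delta^2})$ if $\varepsilon<1/2$;*
- *$p^{o(1)}$ if $\varepsilon=1/2$;*
- *at most $\log^{O(1)}p$ if $\varepsilon>1/2$.*

We prove no lower bound for unrestricted MPC algorithms. The fact-based upper bounds use the free computation of that model, and their role is to show how far its lower bounds can go. Our hard graphs are directed, whereas the $\Omega(\log p)$ bound of [2] also covers undirected graphs.

**Related work on shortcuts and monotone circuits.** Hesse [8] showed that adding few pairs of the transitive closure cannot always make the diameter of a digraph small. This does not by itself bound rounds, since a server can follow any number of stored edges at once. The graph in Section 4.2 uses his alternation of coordinates and Behrend's convexity argument [4], with a shared convex coordinate in the spirit of Lu et al. [14]. We add a pseudorandom coordinate to control what a large server can store.

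Section 4.1 uses pivots, as in [18, 6, 10], and Cohen's least-ranked ancestors [5]. Kogan and Parter [13] alternately peel prefixes and suffixes from a path while halving a degree bound. We halve the size of an interval instead. Their size–diameter tradeoff [12] concerns shortcuts alone and does not address placement on servers.

The semiring MPC model appears in Hu and Yi [9]. Our argument there builds on the monotone circuit method of Jerrum and Snir [11], and is related to Snir's size–depth tradeoffs [17].

## 2 Preliminaries

### 2.1 Massively Parallel Communication

There are $p$ workers with unlimited memory and shared random bits. The input has at most $N$ edges, where $N\ge p^3$. Throughout,
$$m=p^{1-\varepsilon},\qquad L=N/m .$$
In each round a worker may receive $O(L)$ words of $O(\log N)$ bits, and a run that exceeds this load fails. An algorithm must succeed with probability at least $2/3$ on every input. By Yao's principle, lower bounds may fix the random bits and draw the input at random.

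Asymptotics are for $p\to\infty$, and $\tilde O$ hides powers of $\log N$.

### 2.2 Path Problems

We view a database for $W_k$ as a graph with disjoint layers $V_0,\ldots,V_k$, where $S_j$ is the set of edges from $V_{j-1}$ to $V_j$. We always have $R=\{s\}$ and $T=\{t\}$.

- **Join-Witness:** report an answer to $W_k$ if one exists.
- **Reachability:** given any digraph and nodes $s,t$, accept if and only if $s$ reaches $t$.
- **Path-Sum:** given a layered graph with an indeterminate $X_e$ on each edge, compute $\sum_\gamma\prod_{e\in\gamma}X_e$ over all paths $\gamma$ from $V_0$ to $V_k$.

### 2.3 Three Restricted Models

**Tuple-based** [2, Section 4.2.1]. In round 1, one input server per relation sends arbitrary bits to the workers. In later rounds the workers exchange *join tuples*, which are answers to connected subqueries. A join tuple with $j$ edges occupies at least $j$ words.

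Whether worker $u$ sends a join tuple to worker $v$ depends only on the tuple, on $u$, $v$ and the round, and on the first-round messages of $u$ from the relations occurring in the tuple.

We make explicit which tuples a worker has available. It *holds* a base tuple if that tuple is implied by its first-round message from the relation, or occurs in a join tuple it has received. It can send or report a join tuple only if it holds all the base tuples in it. So received tuples may be taken apart and recombined, but new tuples may not be inferred from the pattern of later traffic.

**Fact-based.** A *fact* is a pair $(x,y)$ such that $x$ reaches $y$. In each round a worker receives $O(L)$ facts from a *planner*, who sees the whole graph and the random bits but not $s$ or $t$. It also receives $O(L)$ *marks* $R(x)$ or $T(x)$ from other workers. Marks may be routed by any rule, including a rule that depends on the graph.

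All workers start with $R(s)$ and $T(t)$. A worker with the fact $(x,y)$ can derive $R(y)$ from $R(x)$, and $T(x)$ from $T(y)$, and it may make any number of derivations per round. The algorithm accepts when some worker has both $R(x)$ and $T(x)$ for some $x$.

The planner can imitate repeated squaring, any shortcut construction, and any graph partitioning scheme. What the model excludes is moving facts in response to $s$ and $t$.

**Semiring.** In each round a worker receives $O(L)$ polynomials. Each is an input $X_e$ or was computed earlier by another worker. A worker may form sums and products of its polynomials and of nonnegative constants. The schedule may depend arbitrarily on the graph.

### 2.4 Placements

A *placement* is a family of sets of facts, called *pages*. There is a *step* from $x$ to $y$ if a single page contains a directed path from $x$ to $y$. A placement has *depth* $H$ if every reachable pair is joined by at most $H$ steps.

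**Lemma 2.1.** *(a) Given an $r$-round fact-based algorithm, form a page from the $O(rL)$ facts of each worker. If the algorithm accepts, then $t$ is within $2r$ steps of $s$.*

*(b) A placement of depth $H\ge1$ with at most $p$ pages of $O(L)$ facts gives a fact-based algorithm with $O(H)$ rounds.*

*Proof.* (a) By induction, if $R(x)$ has been derived by the end of round $i$, then $x$ is within $i$ steps of $s$. The argument for $T$ is symmetric.

(b) Give each page to a worker. Sort the $O(pL)$ incidences (node, page) by node, and assign them to workers in consecutive groups of size $O(L)$.

One step takes three rounds. First, each mark goes to the owner of its incidence. Second, each owner broadcasts the marks it has for its first and last node, which costs $O(p)=O(L)$. Third, the owners forward the marks along all their incidences. ∎

## 3 Chains of Fixed and Growing Length

This section proves Theorems 1.1 and 1.2, beginning with the upper bounds. Write $\kappa=\lfloor1/(1-\varepsilon)\rfloor$, so that $k_\varepsilon=2\kappa$.

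### 3.1 Two Algorithms

**Proposition 3.1.** *If $k$ is fixed and $k\le(2r-1)k_\varepsilon$, then an $r$-round tuple-based algorithm solves Join-Witness for $W_k$ on light databases.*

*Proof.* In round 1, broadcast $s$ and $t$, and run the HyperCube algorithm of [2] on every window of at most $2\kappa$ consecutive relations $S_j$. That is, arrange the workers in a $\kappa$-dimensional grid of side $\lfloor p^{1/\kappa}\rfloor$, and hash the second, fourth, … variables of the window to the coordinates. Each edge has one hashed variable and goes to all workers that agree with its hash value.

The expected load is $O(N/p^{1/\kappa})=O(L)$, and one value contributes $O(N/p^2)=O(L/p)$. By a Chernoff bound, the load is $O(L)$ with probability $1-e^{-\Omega(p)}$. Every path with at most $k_\varepsilon$ edges is now held by some worker.

In each later round, broadcast every join tuple that involves $R$ or $T$. There are $O(N/p^2)$ such tuples, so the load is $O(N/p)$. After round $r$, all workers hold the first and last $(r-1)k_\varepsilon$ edges of every answer, and some worker also holds the remaining edges. ∎

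**Proposition 3.2.** *Fact-based Reachability and semiring Path-Sum can be solved in $O(\sqrt m)$ rounds.*

*Proof.* Both problems reduce to executing, in order, a list of at most $2N$ updates $z_y\leftarrow z_y+z_xX_{xy}$.

For Path-Sum, list the edges layer by layer, and start with $z=1$ on $V_0$ and $z=0$ elsewhere. For Reachability, $z_x$ records the mark $R(x)$ and the updates are Boolean. Take the strongly connected components in topological order. For each one, list twice a cycle of facts through its nodes (unless it is a single node), and then list its outgoing edges.

Let $\rho=\lfloor\sqrt m\rfloor$, and cut the list into $\rho$ blocks of size $O(\rho L)$. In $O(\rho)$ rounds, give each block to $\rho$ workers of its own, and divide the nodes of the block evenly among them.

Now process the blocks in order. A block acts linearly on the values of its nodes. Each of its workers applies this map to its own $O(L)$ values, with the other values set to zero. This produces $\rho$ partial results for each of $O(\rho L)$ nodes. In one round, $\rho^2\le p$ workers collect and add them. In another round, each sum goes to the responsible worker of the next block containing that node.

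For Path-Sum, one further round adds the values on $V_k$. ∎

### 3.2 A Lower Bound

Assume $r\le k\le p$ and $N\ge p^{60k^2}$. Set $b=p^6$ and $w=\lfloor N/(kb)\rfloor$. Each layer has $w$ nodes, and each $S_j$ is the union of $b$ independent uniform perfect matchings, viewed as a multigraph.

Choose $s\in V_0$ uniformly. Let $\gamma=(e_1,\ldots,e_k)$ be a random forward walk from $s$, and let $t$ be its endpoint. The database is light, and each $e_j$ is uniform in $S_j$.

**Lemma 3.3.** *Let $\eta=2p^{-3}$. The following hold with probability $1-o(1)$.*

*(a) For all $j$ and all $f:V_{j-1}\to[0,1]$, $g:V_j\to[0,1]$, we have $\mathbf E_{(x,y)\in S_j}[f(x)g(y)]\le\mathbf E f\cdot\mathbf E g+\eta$.*

*(b) The nodes within undirected distance $k^2$ of $s$ induce a tree.*

*(c) For a fixed deterministic tuple-based algorithm, every worker that is not overloaded in round 1 holds $O(L)$ edges after that round.*

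*Proof.* (a) By bilinearity, it suffices to treat indicators of sets $A$ and $B$. The number of edges from $A$ to $B$ is a sum of $b$ independent hypergeometric variables. Their moment generating functions are at most those of the corresponding binomial variables [7, Theorem 4]. So the sum exceeds its mean by $\eta bw$ with probability at most $e^{-2\eta^2bw}=e^{-8w}$. There are $k4^w$ choices of $j,A,B$.

(b) Expose the edges at these nodes in breadth-first order. There are at most $M=(2b)^{k^2+2}\le p^{21k^2}$ of them, and each closes a cycle with probability $O(M/w)$. Since $w\ge p^{52k^2}$, the total probability is $o(1)$.

(c) A worker has $w^{O(L)}$ possible first-round views, and each determines a set of edges that must be present. A random matching contains $a$ prescribed pairs with probability at most $(w-a)!/w!\le(e/w)^a$. So the graph contains $a$ prescribed edges with probability at most $(eb/w)^a\le w^{-a/2}$. Take $a$ to be a large multiple of $L$, and sum over views and workers. ∎

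We next show that no worker can store a long piece of $\gamma$ in advance.

**Lemma 3.4.** *Fix a graph satisfying Lemma 3.3(a), and edge sets $K_1,\ldots,K_p$ of size $O(rL)$. With probability $1-o(1)$ over $\gamma$, no $K_u$ contains more than $\Delta$ consecutive edges of $\gamma$, where*

*(a) $\Delta=k_\varepsilon$ if $k$ is fixed;*

*(b) $\Delta=O(rk/m+\log p)$ in general.*

*Proof.* Let $j_1<\cdots<j_a$ be pairwise nonadjacent indices, and suppose $K_u$ contains at most a fraction $\mu$ of each $S_{j_i}$. We claim that
$$\mathbf P[e_{j_1},\ldots,e_{j_a}\in K_u]\le\mu^a+a\eta. \tag{1}$$
For the induction step, let $j=j_a-1$. Let $f(x)$ be the probability of the first $a-1$ events given that $\gamma$ visits $x\in V_{j-1}$. Let $g(y)$ be the probability of the last event given that $\gamma$ visits $y\in V_j$. By the Markov property, the left side of (1) equals $\mathbf E_{(x,y)\in S_j}[f(x)g(y)]$, and Lemma 3.3(a) applies.

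(a) Here $\mu=O(1/m)$. A window of $2\kappa+1$ indices contains $\kappa+1$ nonadjacent ones. Summing (1) over workers and windows gives $O(p\,m^{-\kappa-1}+p\eta)$. This is $o(1)$ because $(1-\varepsilon)(\kappa+1)>1$.

(b) Each $K_u$ contains more than half of $S_j$ for only $O(rk/m)$ indices $j$. Let $a=\lceil3\log_2p\rceil$. Every window of a suitable length $O(rk/m+a)$ therefore contains $a$ nonadjacent indices for which we may take $\mu=1/2$. Summing (1) gives $pk(2^{-a}+a\eta)=o(1)$. ∎

Now fix a deterministic $r$-round tuple-based algorithm and the graph. The *idle run* is the execution in which no worker holds a tuple of $R$ or $T$. It does not depend on $\gamma$. Let $K_u^i$ be the set of edges held by worker $u$ after round $i$ of the idle run, and let $K_u=K_u^r$.

Tuples that involve neither $R$ nor $T$ are routed by the same rule in the idle run and the real run. By induction, every tuple sent in the idle run is also sent in the real run. So if the idle run exceeds the load, the real run fails. Otherwise Lemma 3.3(c) gives $|K_u|=O(rL)$.

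**Lemma 3.5.** *Suppose that Lemma 3.3(b) holds and no $K_u$ contains more than $\Delta$ consecutive edges of $\gamma$. If $k>(2r-1)\Delta$, then no witness is reported.*

*Proof.* We define connected subgraphs $F_i\ni s$ and $F_i'\ni t$ that contain everything influenced by $s$ and $t$. Start with the single nodes $F_0=\{s\}$ and $F'_0=\{t\}$. Obtain $F_i$ from $F_{i-1}$ by adding every directed path that meets $F_{i-1}$ and lies in $K_u\cup F_{i-1}\cup F'_{i-1}$ for some $u$. Define $F'_i$ symmetrically.

After round $i$ of the real run, worker $u$ holds only edges of $K_u^i\cup F_{i-1}\cup F'_{i-1}$. This is clear for $i=1$. Consider a tuple sent by $u$ in round $i+1$. If it consists only of edges of $K^i_u$, then it is also sent in the idle run. Otherwise it meets $F_{i-1}$ or $F'_{i-1}$, and so it lies in $F_i\cup F'_i$.

Directed paths have at most $k$ edges. For $i\le r-1$, both subgraphs therefore lie within distance $rk\le k^2$ of $s$, where the graph is a tree. Hence $F_i$ meets $\gamma$ in a prefix and $F'_i$ meets it in a suffix. We show by induction that each has at most $i\Delta$ edges.

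By the induction hypothesis, $F_{i-1}$ and $F'_{i-1}$ leave a gap of more than $\Delta$ edges on $\gamma$. Suppose a path $P$ added to $F_i$ contains the $(\Delta+1)$st edge of the gap. Since $P\cup F_{i-1}$ is a subtree containing $s$, the path $P$ contains all of the first $\Delta+1$ edges of the gap. These edges then lie in a single $K_u$, a contradiction. The suffix is symmetric.

After round $r$, the gap left by $F_{r-1}$ and $F'_{r-1}$ still has more than $\Delta$ edges, so no worker holds all of it. By the tree property, $\gamma$ is the only answer. ∎

*Proof of Theorem 1.1.* When Lemma 3.3(b) holds, $\gamma$ uses no parallel edge, so we may discard parallel edges from the sets $K_u$. By Lemmas 3.3, 3.4(a) and 3.5, an algorithm with $(2r-1)k_\varepsilon<k$ succeeds with probability $o(1)$. This remains true after conditioning on the answer being unique, which has probability $1-o(1)$. Proposition 3.1 gives the matching upper bound. ∎

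*Proof of Theorem 1.2(a).* Let $k=p$. For a tuple-based algorithm, Lemmas 3.4(b) and 3.5 give
$$k=O\big(r\,(rk/m+\log p)\big), \tag{2}$$
which implies $r=\Omega(\sqrt m)$.

For a fact-based algorithm, let $K_u$ be the set of non-parallel edges among the facts of worker $u$. Consider a fact that spans at least two edges. If its endpoints are joined by a unique path, then $\gamma$ visits both with probability at most $1/(wb^2)$. If they are joined by several paths, then $\gamma$ cannot visit both when Lemma 3.3(b) holds.

There are $O(prL)=O(p^3bw)$ facts in total. So with probability $1-o(1)$, no such fact has both endpoints on $\gamma$. Since $\gamma$ is the only path from $s$ to $t$, each step on the way to $t$ then follows edges of $\gamma$ inside a single $K_u$. Lemmas 2.1(a) and 3.4(b) again give (2). ∎

### 3.3 Extension to Unrestricted Routing

A semiring algorithm must account for every path, so we no longer need to hide $\gamma$ or make it unique.

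*Proof of Theorem 1.2(b).* Let $k=p$, $b=p^4$ and $r\le p$. Each layer is $[b]^2$, and the edges are all pairs $(a,a')\to(a',a'')$. Thus $N=kb^3=p^{13}$. A uniform path $\gamma$ corresponds to a uniform string in $[b]^{k+2}$. Any two of its nodes at distance at least 2 are independent, and its edges at pairwise distance at least 3 are mutually independent.

Call a nonzero polynomial $P$ *useful* if there is a monomial $\nu$ whose product with every monomial of $P$ is the monomial of a full path. All monomials of a useful $P$ use the same set $\Lambda(P)\subseteq[k]$ of relations. Call $j\in[k-1]$ a *boundary* of $P$ if exactly one of $j,j+1$ is in $\Lambda(P)$. At a boundary, all monomials of $P$ visit the same node of $V_j$, namely the node visited by $\nu$.

Call $P$ *long* if it has two boundaries at distance at least 2. The path $\gamma$ visits the boundary nodes of a given long polynomial with probability at most $b^{-4}$. Only $O(prL)=O(p^3b^3)$ polynomials are received. So with probability $1-o(1)$, this happens for none of them.

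If a useful $P$ has $\Lambda(P)=\{j\}$ with $1<j<k$, then it is a multiple of a single $X_e$. Let $K_u$ be the set of edges that worker $u$ receives in this form. The proof of Lemma 3.4(b) applies, with indices at distance at least 3 and independence in place of (1). Fix a path $\gamma$ that satisfies its conclusion and avoids the received long polynomials in the above sense.

Trace the monomial of $\gamma$ back from the output. At a sum, follow a summand containing the current monomial. At a product, split the monomial between the factors. There is no cancellation, so every polynomial in the trace is useful, and those that are received are not long. Their index sets are therefore empty, singletons, prefixes, suffixes, complements of singletons, or $[k]$.

Suppose $k\ge2r\Delta+4$. We claim that each polynomial of the trace received by round $i$ has an index set that is empty, a singleton, or a prefix or suffix of length at most $1+(i-1)\Delta$. This is clear for $i=1$.

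Consider a polynomial of the trace that $u$ computes from what it has received by round $i$. Within the range
$$[\,2+(i-1)\Delta,\;k-1-(i-1)\Delta\,],$$
its index set contains only indices $j$ with $e_j\in K_u$. It therefore omits one of the first $\Delta+1$ indices of this range, and a different one among the last $\Delta+1$. This proves the claim for $i+1$. For $i=r$, it shows that no worker has the output.

Hence $k\le2r\Delta+3$, which gives (2). Together with Proposition 3.2, this completes Theorem 1.2. ∎

## 4 Reachability on Inputs of Polynomial Size

This section proves Theorem 1.3. The value $\varepsilon=1/2$ corresponds to $p=m^2$.

### 4.1 A Placement of Small Depth

**Proposition 4.1.** *Every digraph with at most $N$ edges has placements, with pages of $O(L)$ facts, that have*

*(a) $\tilde O(m^2)$ pages and depth $\tilde O(1)$;*

*(b) $\tilde O(m^{2-1/J+1/J^2})$ pages and depth $\tilde O(m^{1/J^2})$, for any fixed integer $J\ge2$.*

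We first deduce the upper bounds of Theorem 1.3, using Lemma 2.1(b). If $\varepsilon>1/2$, part (a) uses at most $p$ pages. If $\varepsilon=1/2$, so does part (b), for every $J$.

If $0<\delta\le1/8$, take $J=\lfloor1/(4\delta)\rfloor$. Then $1/J-1/J^2\ge2\delta$ and $J\ge1/(6\delta)$. Since $m=p^{(1+\delta)/2}\le p^{9/16}$, there are $\tilde O(p^{1-\delta^2})$ pages, and the depth is $\tilde O(m^{36\delta^2})=O(p^{21\delta^2})$. If $\delta>1/8$, use Proposition 3.2 and the inequality $(1+\delta)/4\le21\delta^2$.

To prove the proposition we work in a preordered set $(X,\preceq)$ with $|X|\le N$. Write
$$D(x)=\{v:x\preceq v\},\qquad A(y)=\{v:v\preceq y\},\qquad I(x,y)=D(x)\cap A(y)$$
for descendants, ancestors and intervals. Fix an integer $\ell\ge1$, and let $g=\lceil|X|/\ell\rceil$ and $\lambda=\lceil\log_2N\rceil+1$.

A *chain* is a sequence $a\preceq\cdots\preceq b$ of distinct elements, and it is *narrow* if $|I(a,b)|\le\ell$. A *segment* is a contiguous subchain. A set $Z$ is *$\ell$-thin* if all its elements have at most $\ell$ descendants in $Z$, or all have at most $\ell$ ancestors in $Z$.

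Thin sets can be cut into small pieces without any replication.

**Lemma 4.2.** *An $\ell$-thin set $Z$ can be partitioned into clusters of size at most $\ell$ so that every chain in $Z$ splits into $O(\lambda^2)$ segments, each inside a cluster.*

*Proof.* By symmetry, assume that the elements have few descendants. Give them independent uniform ranks in $[0,1]$. The *leader* of $v$ is its least-ranked ancestor in $Z$, and a cluster consists of the elements with a given leader. Clusters have size at most $\ell$. Along a chain the rank of the leader never increases, so each cluster meets the chain in a segment.

Let $\alpha(v)=|A(v)\cap Z|$, and let $c$ be a large constant. By Chernoff bounds, we can fix the ranks so that every set $A(v)\cap Z$ has an element of rank at most $c\lambda/\alpha(v)$, and only $O(\lambda)$ elements of rank at most $2c\lambda/\alpha(v)$.

Cut a chain into at most $\lambda$ parts, in each of which $\alpha$ varies by a factor of at most 2. The leaders in a part ending at $v$ are ancestors of $v$ of rank at most $2c\lambda/\alpha(v)$. So each part has $O(\lambda)$ leaders. ∎

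A *down-set* is closed under ancestors, and an *up-set* under descendants. The *rim* of a down-set $Y$ is $\{v\in Y:|D(v)\cap Y|\le\ell\}$. The rim of an up-set is defined with $A(v)$ in place of $D(v)$. Rims are $\ell$-thin.

**Lemma 4.3.** *There is a set $Q$ of $\tilde O(g)$ pivots that meets every interval of size more than $\ell$. There is also a family $\mathcal Y$ of $\tilde O(g)$ down-sets and up-sets such that every narrow chain splits into at most $\lambda+2$ segments, each inside the rim of a member of $\mathcal Y$.*

*Proof.* For $x\in X$ and $0\le i\le\lambda$, define a down-set and an up-set by
$$Y^+_{x,i}=\{v:|I(x,v)|<\ell+2^i\},\qquad Y^-_{x,i}=\{v:|I(v,x)|<\ell+2^i\}.$$
For $i=\lambda$, both equal $X$. There are $O(N^2\lambda)$ sets of the forms $I(x,v)$, $D(v)\cap Y^+_{x,i}$ and $A(v)\cap Y^-_{x,i}$. By random sampling, some set $Q$ of size $O(g\lambda)$ meets all those that have more than $\ell$ elements.

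Let $\mathcal Y$ consist of the down-set $X$ and, for all $x\in Q$ and all $i$, the down-sets $A(x),Y^+_{x,i}$ and the up-sets $D(x),Y^-_{x,i}$.

We remove segments from the ends of the chain, stopping if nothing is left. For $x\in Q$, say that the remaining chain is in state $(x,+,i)$ if it lies in $D(x)\cap Y^+_{x,i}$. It is in state $(x,-,i)$ if it lies in $A(x)\cap Y^-_{x,i}$.

First remove the longest suffix in the rim of $X$. The last remaining element has a descendant $y\in Q$, so the chain is in state $(y,-,\lambda)$.

Suppose the chain is in state $(x,+,i)$ with $i\ge1$; the other sign is symmetric. Remove the longest suffix in the rim of $Y^+_{x,i}$, and let the rest run from $a$ to $b$. Since $b$ is not in the rim, there is a pivot $y\in D(b)\cap Y^+_{x,i}$.

Now $x\preceq a\preceq b\preceq y$. The intervals $I(x,b)$ and $I(a,y)$ lie in $I(x,y)$, and their intersection is $I(a,b)$. Therefore
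$$|I(x,b)|+|I(a,y)|\le|I(x,y)|+|I(a,b)|<2\ell+2^i .$$
One of the two terms on the left is less than $\ell+2^{i-1}$. So the chain is now in state $(x,+,i-1)$ or $(y,-,i-1)$.

Finally, a chain in state $(x,+,0)$ lies in the rim of $D(x)$, and a chain in state $(x,-,0)$ lies in the rim of $A(x)$. ∎

Part (b) of the next lemma saves a factor $h$ in replication at the price of $\tilde O(h)$ cuts. The point is that only $\tilde O(1)$ of the resulting subchains lie in the replicated clusters.

**Lemma 4.4.** *(a) There are clusters of size at most $\ell$ and total size $\tilde O(g|X|)$ such that every narrow chain splits into $\tilde O(1)$ segments, each inside a cluster.*

*(b) For every integer $h\ge1$, there are inner clusters of total size $\tilde O(g|X|/h)$ and outer clusters of total size at most $|X|$, each of size at most $2\ell$, with the following property. Every narrow chain can be partitioned into $\tilde O(1)$ subchains inside inner clusters and $\tilde O(h)$ subchains inside outer clusters, separating only $\tilde O(h)$ pairs of consecutive elements.*

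*Proof.* For (a), apply Lemma 4.2 to every rim from Lemma 4.3.

For (b), let $M=|\mathcal Y|$. Let $\Phi(v)$ count the down-sets of $\mathcal Y$ that omit $v$ and the up-sets of $\mathcal Y$ that contain $v$. Each term of this count is monotone in $v$. Divide $X$ into at most $h+1$ *slabs* according to the value of $\lfloor h\Phi(v)/M\rfloor$. Two comparable elements of one slab are separated by fewer than $M/h$ members of $\mathcal Y$.

Call $v$ *inner* if it has more than $2\ell$ ancestors and more than $2\ell$ descendants in its slab. If an inner $v$ is in the rim of a down-set, then that set separates $v$ from more than half of its descendants in the slab. Averaging over these descendants shows that $v$ is in the rims of at most $2M/h$ down-sets. The same holds for up-sets.

Apply Lemma 4.2 to the inner elements of each rim. This gives the inner clusters, whose total size is at most $4M|X|/h$.

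In each slab, the elements with at most $2\ell$ ancestors in the slab form a $2\ell$-thin set. The remaining non-inner elements of the slab form another. Apply Lemma 4.2 to these sets to get the outer clusters.

A chain meets each slab in a segment. This segment consists of a prefix in the first thin set, then inner elements, then a suffix in the second thin set. The prefixes and suffixes split into $\tilde O(h)$ segments in total. The inner elements from all slabs together form a single narrow chain, which Lemmas 4.3 and 4.2 cut in only $\tilde O(1)$ places. ∎

*Proof of Proposition 4.1.* Round $L$ up to an even integer. Preorder the edges by letting $e\preceq f$ if the head of $e$ reaches the head of $f$. A simple path is then a chain. Subsets of edges inherit this preorder.

The placement stores all edges. Whenever we apply Lemma 4.4 to a set $X$, it also stores as *shortcuts* all facts, in either direction, between the head of an element of $X$ and the head of a pivot. There are $\tilde O(g|X|)$ of these. If $|I(a,b)|>\ell$ in $X$, then the edge $a$ and two shortcuts lead from the tail of $a$ to the head of $b$.

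For (a), apply Lemma 4.4(a) to all edges with $\ell=L$. Pack the clusters, without splitting them, and the other stored facts into $\tilde O(m^2)$ pages. A narrow path takes $\tilde O(1)$ steps, and any other path takes three.

For (b), let $h=\lceil m^{1/J^2}\rceil$ and $G=h^J$, so that $m\le G^J=O(m)$. We build a tree of clusters of depth $J$, whose root is the set of all edges. A cluster at depth $i$ has size at most $LG^{J-i}$. For $i<J$, we obtain its children from Lemma 4.4 with $\ell=LG^{J-i-1}/2$, so that $g\le2G$. We use part (b) for the root and for inner clusters, and part (a) for all other clusters. Each leaf is stored within one page.

*Size.* At depth $i\ge1$, the inner clusters have total size $\tilde O(N(G/h)^i)$. Every other cluster is an outer cluster or descends from one, and forming outer clusters causes no replication. These other clusters therefore have total size $\tilde O(NG^{i-1})$. This is also $\tilde O(N(G/h)^i)$, because $h^i\le G$.

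The edges, leaves and shortcuts together number
$$\tilde O\big(G\cdot N(G/h)^{J-1}\big)=\tilde O(Nm/h^{J-1}).$$
They fit into $\tilde O(m^{2-1/J+1/J^2})$ pages.

*Depth.* Fix a simple path and hand it to the root. Suppose a cluster that is not a leaf is handed a chain ending in $b$. The elements $a$ of the chain with $|I(a,b)|>\ell$ form a prefix, which we call a *jump class*. The rest of the chain is narrow, and we hand its subchains from Lemma 4.4 to the children. A chain handed to a leaf is a *page class*. These classes partition the path.

The root and the inner clusters are handed $\tilde O(1)$ chains in total, and each such chain has $\tilde O(h)$ consecutive pairs separated. The other clusters are handed $\tilde O(h)$ chains in total, and each such chain has $\tilde O(1)$ pairs separated. Two adjacent edges of the path are consecutive in every chain that contains both. So the path consists of $\tilde O(h)$ runs, each inside one class.

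We traverse the path from its start. If the next edge is in a page class, one step reaches the end of its run. If it is in a jump class, three steps reach the head of the corresponding $b$, which is at or beyond the end of the run. The total is $\tilde O(h)$ steps. ∎

### 4.2 A Lower Bound

Let $\delta=1-2\varepsilon>0$ and $N=p^C$. We construct a graph and a random path in it such that, with high probability, no worker sees two distant nodes of the path. Set
$$d=\lceil10/\delta\rceil,\qquad b=\lceil p^{\delta/8}\rceil,\qquad h=\lceil p^{\delta^2/40}\rceil,\qquad k=dh .$$
Since $d+7\le18/\delta$, we have $h^{d+7}=O(p^{0.45\delta})$.

Let $\Gamma_0=\mathbb Z_{hb}^d\times\mathbb Z_{kb^2}$ and $N_0=kb|\Gamma_0|=O(h^{d+2}b^{d+3})=O(p^{2.2})$. Choose a prime $B\in[N/(2N_0),N/N_0]$, so that $B>h$, and let $\Gamma=\Gamma_0\times\mathbb Z_B$. For $i\in[d]$ and $0\le c<b$, define
$$g_i(c)=(c\,\mathbf e_i,\;c^2,\;f(c))\in\Gamma,$$
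where $\mathbf e_i$ is the $i$th unit vector.

We choose $f$ so that, for every $i$ and every character $\chi$ of $\Gamma$ that is nontrivial on $\mathbb Z_B$,
$$|\mathbf E_c\,\chi(g_i(c))|\le b^{-0.4}. \tag{3}$$
A random $f$ works. The left side is then an average of $b$ independent variables of mean zero and modulus one. So (3) fails with probability $e^{-\Omega(b^{0.2})}$ for each of at most $dN$ pairs $(i,\chi)$.

Each of the layers $V_0,\ldots,V_k$ is a copy of $\Gamma$. For $j\equiv i\pmod d$, the edges of $S_j$ are $z\to z+g_i(c)$. The number of edges is $kb|\Gamma|\in[N/2,N]$.

Choose $s\in V_0$ and $c_1,\ldots,c_d$ independently and uniformly. Let $\gamma$ start at $s$ and add $g_i(c_i)$ whenever $j\equiv i$. Write $\gamma_j$ for its node in $V_j$, and let $t=\gamma_k$.

**Lemma 4.5.** *The only path from $s$ to $t$ is $\gamma$.*

*Proof.* Suppose a path from $s$ to $t$ uses the values $x_{i,1},\ldots,x_{i,h}$ with $g_i$. The moduli in $\Gamma_0$ exceed all the sums involved, so over the integers
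$$\sum_a x_{i,a}=hc_i\ \text{ for each } i,\qquad \sum_{i,a}x_{i,a}^2=h\sum_ic_i^2 .$$
Hence $\sum_{i,a}(x_{i,a}-c_i)^2=0$. ∎

**Lemma 4.6.** *Let $j'\ge j+d$, and let $U\subseteq V_j$ and $U'\subseteq V_{j'}$ have size at most $\mu|\Gamma|$. Then*
$$\mathbf P[\gamma_j\in U,\ \gamma_{j'}\in U']\le h^dkb^2\mu^2+p^{-1/2}\mu .$$

*Proof.* The node $\gamma_j$ is uniform and independent of the displacement $\xi=\gamma_{j'}-\gamma_j$. This displacement equals $\sum_in_ig_i(c_i)$ for fixed integers $1\le n_i\le h$. The probability is therefore
$$\sum_\chi\overline{\widehat{1_U}(\chi)}\;\widehat{1_{U'}}(\chi)\;\mathbf E\,\chi(\xi).$$

If $\chi$ is nontrivial on $\mathbb Z_B$, then so is each $\chi^{n_i}$, since $B$ is a prime larger than $h$. By (3), $|\mathbf E\chi(\xi)|\le b^{-0.4d}\le p^{-1/2}$. By Cauchy–Schwarz and Parseval, these characters contribute at most $p^{-1/2}\mu$.

The remaining characters contribute $\mathbf E[\phi(z)\phi'(z+\xi_0)]$. Here $z$ is uniform in $\Gamma_0$, $\xi_0$ is the projection of $\xi$ to $\Gamma_0$, and $\phi,\phi'\ge0$ are the averages of $1_U,1_{U'}$ over $\mathbb Z_B$. The coordinates $n_ic_i<hb$ of $\xi_0$ determine $c_1,\ldots,c_d$. So $\xi_0$ takes each value with probability at most $b^{-d}$, and the contribution is at most $|\Gamma_0|b^{-d}\mu^2=h^dkb^2\mu^2$. ∎

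*Proof of the lower bound in Theorem 1.3.* Fix the random bits of an algorithm with $r\le h/2$ rounds. Its pages do not depend on $\gamma$. Each page mentions $O(hL)$ nodes, which is at most a fraction $\mu=O(h^2b\,p^{\varepsilon-1})$ of any layer.

Sum Lemma 4.6 over the $p$ pages and the $O(h^2)$ pairs of layers. The probability that some page mentions two nodes of $\gamma$ at distance at least $d$ is
$$O\big(h^{d+7}b^4p^{-\delta}+h^4b\,p^{-\delta/2}\big)=O\big(p^{-0.05\delta}\big).$$

Suppose this does not happen. By Lemma 4.5, any sequence of steps from $s$ to $t$ stays on $\gamma$, and each step advances fewer than $d$ layers. So more than $k/d=h\ge2r$ steps are needed, and by Lemma 2.1(a) the algorithm does not accept. Hence a correct algorithm has $r>h/2=\Omega(p^{\delta^2/40})$. ∎

## 5 Conclusion

The logarithmic bounds of [2] reflect the fact that joins of matchings do not grow. On branching inputs, the same tuple-based model needs a number of rounds linear in the length of a fixed chain. For long chains on exponentially large inputs, it needs a number polynomial in $p$. In the fact-based and semiring models, the worst case is $\Theta(p^{(1-\varepsilon)/2})$ rounds. On inputs of polynomial size, fact-based reachability needs polynomially many rounds exactly when $\varepsilon<1/2$.

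We have not determined the constant in the exponent $\Theta((1-2\varepsilon)^2)$. We also do not know whether that lower bound extends to the model of [2], where tuples derived from the source can be taken apart and reused.
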